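\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic,hyperref}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\I{\mathbb{I}}
\def\FF{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Delayed UCB Regret Bound\\ in Generalized Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret bound of Blanchet, Xu and Zhou for the delayed upper confidence bound algorithm in generalized linear contextual bandits. The proof charges the regret to the total delay, so the number of missing rewards never has to be controlled uniformly over time. The resulting bound is smaller than the original one, constants included. The original statement needs a repair: we show that it is false with the printed confidence radius, and we enlarge the statistical part of that radius by $\sqrt2$. For confidence parameter $\delta\le 1/T$, nothing else changes. For larger $\delta$, we either explore for order $\log T$ rounds or keep the estimator in a ball around its first value.
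\end{abstract}

\section{Introduction}
A recommendation engine serves many users before it learns whether an earlier one made a purchase, and a clinical trial enrolls patients while earlier outcomes are pending. Generalized linear contextual bandits with delayed rewards model both situations. The decision maker sees features of each action, picks one, and learns its reward a random number of rounds later.

Blanchet, Xu and Zhou \cite{BXZ}, extending \cite{ZXB}, analyze an algorithm for this model called Delayed UCB (DUCB). It adds $\sqrt{G_t}$ to the usual confidence radius, where $G_t$ counts the rewards missing at round $t$. Their main result \cite[Theorem 1]{BXZ} bounds the regret over $T$ rounds in dimension $d$ by a term of order $d\sqrt T\log T$ plus a delay-dependent multiple of $\sqrt{dT\log T}$, for independent delays with exponential or lighter tails.\footnote{All statements about \cite{BXZ} concern the arXiv version of March 2020. We have not examined the journal version.}

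The technical core of that proof is a sub-Gaussian tail bound for $G_t$, derived from a sequence of stopping times and then extended to $\max_{t\le T}G_t$. We show that this part can be removed, and that the rest can be proved directly in a little over two pages.

\subsection{Related Work}
Without delays, optimistic algorithms for generalized linear bandits go back to \cite{FCGS}. The proof in \cite{BXZ} takes its eigenvalue, consistency, confidence and potential lemmas from Li, Lu and Zhou \cite{LLZ}. Kveton et al.\ \cite{KZS} observed that the confidence lemma of \cite{LLZ} overlooks adaptivity when it places the estimator within unit distance of the true parameter. They repair it with a larger radius and an exploration period that grows with $\log T$. Faury et al.\ \cite{FAJC} restrict later estimates to a set built during exploration. We borrow both devices.

With delays, Joulani et al.\ \cite{JGS} control $\max_t G_t$ by Bernstein's inequality. That argument is short, but it leaves a $\log T$ where the bound of \cite{BXZ} needs $\sqrt{\log T}$. Howson et al.\ \cite{HPF} obtain a better, additive delay penalty for a different algorithm, which requires a bound on the norm of the parameter. Their proof uses $\max_tG_t$, tail bounds on individual delays, and a delayed potential lemma. Schlisselberg et al.\ \cite{SZM} obtain dimension-free additive penalties for phased elimination in linear bandits with a fixed action set. Neither result is a bound for DUCB.

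In adversarial online learning, regret is commonly measured against the total delay \cite{QK}. The double counting that we rely on appears in this role in Zimmert and Seldin \cite{ZS}. Our other tools are also classical. They are the Gaussian mixture of supermartingales \cite{PKL,APS} (used under delays in \cite{HPF}), the localization of a concave likelihood by its behavior on a sphere \cite{FK}, and the log-determinant potential \cite{LW}.

\subsection{Our Contributions}
First, we simplify the proof. Cauchy--Schwarz replaces $\max_t G_t$ by the average of $G_t$, which is at most the average delay. One Chernoff bound then does the work of the stopping times and of the maximal inequality. In addition, one inequality for the score gives the existence, the localization and the confidence ellipsoid of the estimator. We use no lemma from \cite{BXZ} or \cite{LLZ}. The only results quoted in the proof are the inequalities of McDiarmid and Ville.

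Second, we recover the whole regret bound of \cite{BXZ}, under the same assumptions, with failure probability $3\delta$ in place of $5\delta$. The tail parameter of the delays now affects only the length of the exploration period.

Third, we correct the statement. It fails as printed, even without delays and with $\delta=1/T$ (Proposition~\ref{prop:false}), so some change to the algorithm is unavoidable. Remark~\ref{rem:changes} lists our changes and the one case that we leave open.

\section{Problem Setup}
We work in the model of \cite{BXZ}. Write $x'$ for the transpose of $x$, $\|x\|$ for its Euclidean norm, and $\|x\|_A=\sqrt{x'Ax}$. The Frobenius norm is $\|\cdot\|_F$, the semidefinite order is $\succeq$, and $[n]=\{1,\dots,n\}$.

\subsection{Generalized Linear Contextual Bandits}
\paragraph{Decision procedure.} There are $T\ge d$ rounds. The contexts $x_t=(x_{t,a})_{a\in[K]}$ are iid, with $x_{t,a}\in\R^d$ and $\|x_{t,a}\|\le1$. After seeing $x_t$, the agent chooses $a_t\in[K]$.

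\paragraph{Rewards.} Given the contexts, the reward vectors $y_t=(y_{t,a})_{a\in[K]}\in[0,1]^K$ are independent across rounds, and
\[
\E\exp\big(\lambda(y_{t,a}-g(x_{t,a}'\theta^*))\big)\le\exp(\lambda^2\hat\sigma^2/2)\qquad(\lambda\in\R).
\]
Here $\theta^*\in\R^d$ is unknown, $\hat\sigma>0$, and $g=\dot m$ for a known convex function $m$. This includes the exponential families of \cite{BXZ}. Put $X_t=x_{t,a_t}$, $Y_t=y_{t,a_t}$ and $\epsilon_t=Y_t-g(X_t'\theta^*)$.

\subsection{The Delay Model}
\paragraph{Information structure.} The reward $Y_s$ arrives at the end of round $s+D_s$, where $D_s\in\{0,1,\dots\}$. The delays are independent of the contexts, the reward vectors and the agent's random draws. The rounds whose rewards are known before round $t$, and the number still missing, are
\[
S_t=\{s\ge 1:s+D_s<t\},\qquad G_t=t-1-|S_t|=\sum_{s<t}\I\{s+D_s\ge t\}.
\]

\paragraph{Performance criterion.} The regret is $R_T=\sum_{t=1}^T\big(\max_a g(x_{t,a}'\theta^*)-g(X_t'\theta^*)\big)$.

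\paragraph{Assumptions.} These are the assumptions of \cite{BXZ}, less a bound on $\ddot g$ that we do not need.

\begin{assumption}[GLCB]\label{a1}
We have $\Sigma:=\E[\frac1K\sum_a x_{t,a}x_{t,a}']\succeq\sigma_0^2I$ with $\sigma_0>0$. The function $g$ is differentiable, $\dot g\le L_g$, and
$\kappa:=\inf\{\dot g(x'\theta):\|x\|\le1,\ \|\theta-\theta^*\|\le1\}>0$.
\end{assumption}

\begin{assumption}[Delay]\label{a2}
The delays are independent. There are $M,\sigma>0$, $q\ge0$ and an envelope delay $D\ge0$ of mean $\mu$ such that, for every $t$,
\[
\P(D_t\ge z)\le\P(D\ge z)\quad(z\ge M),\qquad
\P(D-\mu\ge z)\le e^{-z^{1+q}/(2\sigma^2)}\quad(z\ge0).
\]
\end{assumption}

\section{Delayed Upper Confidence Bound (DUCB)}
Fix $\delta\in(0,1)$ and an exploration length $\tau$. Throughout,
\[
\ell=\log(1/\delta),\qquad \nu=\hat\sigma/\kappa,\qquad \rho=\min\{1/2,\ \nu/4\},
\]
\[
V_t=\sum_{s<t}X_sX_s',\qquad W_t=\sum_{s\in S_t}X_sX_s',\qquad Z_t=\sum_{s\in S_t}\epsilon_sX_s.
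\]

\subsection{Maximum Likelihood Estimators}
Up to normalization, the log-likelihood of the rewards received before round $t$ is the concave function
\[
\Lambda_t(\theta)=\sum_{s\in S_t}\big(Y_sX_s'\theta-m(X_s'\theta)\big),\qquad
\nabla\Lambda_t(\theta)=\sum_{s\in S_t}\big(Y_s-g(X_s'\theta)\big)X_s.
\]
One proof covers two estimators.
\begin{itemize}
\item The \emph{unrestricted} estimator $\hat\theta_t$ maximizes $\Lambda_t$ over $\R^d$, that is, it solves $\nabla\Lambda_t=0$. This is the estimator in Algorithm 1 of \cite{BXZ}.
\item The \emph{restricted} estimator is the same at $t=\tau+1$. Afterwards it maximizes $\Lambda_t$ over the ball $\Theta=\{\theta:\|\theta-\hat\theta_{\tau+1}\|\le\rho\}$.
\end{itemize}

\subsection{Algorithm}
\begin{algorithm}[H]
\caption{\textbf{DUCB} \cite{BXZ}, with corrected radius}\label{alg}
\begin{algorithmic}[1]
\STATE In rounds $1,\dots,\tau$, draw the actions independently and uniformly from $[K]$.
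\FOR{$t=\tau+1,\dots,T$}
\STATE Compute $\hat\theta_t$.
\STATE Set $\alpha_t=\nu\sqrt{d\log\big(1+2(t-G_t)/d\big)+2\ell}$ and $\beta_t=\alpha_t+\sqrt{G_t}$.
\STATE Play an action $a_t$ that maximizes the index $x_{t,a}'\hat\theta_t+\beta_t\|x_{t,a}\|_{V_t^{-1}}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}
Ties are broken by a fixed rule. If $\hat\theta_t$ or $V_t^{-1}$ does not exist, the agent plays action $1$. The proof shows that this does not happen on the good event.

\begin{remark}[Comparison with the algorithm of \cite{BXZ}]\label{rem:changes}
The radius in \cite{BXZ} is $\alpha_t/\sqrt2+\sqrt{G_t}$. (Their theorem prints $G_t$ for $\sqrt{G_t}$; we follow their algorithm and their proof.) For $\delta\le1/T$, the factor $\sqrt2$ is our only change. For $\delta>1/T$, we also require either the restricted estimator or $\tau\ge C\log T$. We do not prove the bound for the unrestricted estimator with $\tau<C\log T$. The argument of \cite{BXZ} does not establish that case either, because of the gap noted in \cite{KZS}.
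\end{remark}

\subsection{Preliminary Analysis}
The delay bonus enters the regret through $\sum_t\sqrt{G_t}\,w_t$, where $w_t=\|X_t\|_{V_t^{-1}}$. The reward of round $s$ is missing exactly in rounds $s+1,\dots,s+D_s$. Hence
\begin{equation}\label{count}
\sum_{t\le T}G_t\le\sum_{s\le T}D_s,
\qquad\text{and so}\qquad
\sum_{t=\tau+1}^T\sqrt{G_t}\,w_t\le\Big(\sum_{s\le T}D_s\Big)^{1/2}\Big(\sum_{t=\tau+1}^Tw_t^2\Big)^{1/2}.
\end{equation}
This is why no tail bound on an individual $G_t$ is needed. The next proposition contains all the probability in the proof.

\begin{proposition}[Three events]\label{prop:events}
Under Assumptions \ref{a1}--\ref{a2}, there is $C=C(M,\mu,\sigma,\sigma_0,\hat\sigma,\kappa)$ such that, if $T>\tau\ge C(d+\ell)$, each of the following has probability at least $1-\delta$.
\begin{enumerate}
\item $\sum_{s\le T}D_s\le(\mu+M+1)T$.
\item $W_{\tau+1}\succeq BI$, where $B=\sigma_0^2\tau/2$.
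\item $\|Z_t\|^2_{(I+W_t)^{-1}}\le\hat\sigma^2\big(d\log(1+|S_t|/d)+2\ell\big)$ for all $t\le T$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:proofs}, where \eqref{C} gives the value of $C$.

\subsection{Regret Bounds}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a2} hold, let $C$ be as in \eqref{C}, and fix any $\delta\in(0,1)$. Run Algorithm~\ref{alg} with $\tau\ge C(d+\log(1/\delta))$. With the unrestricted estimator, suppose also that $\tau\ge C\log T$, which is automatic if $\delta\le1/T$. Then, with probability at least $1-3\delta$,
\begin{equation}\label{new}
R_T\le\tau+L_g\left[\frac{2\hat\sigma}{\kappa}\Big(d\log\frac Td+\log\frac1\delta\Big)\sqrt T+2\sqrt{\mu+M+1}\,\sqrt{dT\log\frac Td}\,\right].
\end{equation}
\end{theorem}

Given Proposition~\ref{prop:events}, the proof is deterministic and has three steps. We show that $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta_t$, we telescope $\sum_tw_t^2$, and we apply \eqref{count}. Appendix~\ref{app:proofs} has the details.

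For comparison, put $\sigma_G=\sigma\sqrt{2+q}$ and $C_3=2\sigma^2+1$. The bound stated in \cite[Theorem 1]{BXZ}, with probability $1-5\delta$, is
\begin{equation}\label{old}
R_T\le\tau+L_g\left[\frac{2d\hat\sigma}{\kappa}\log\Big(\frac{T}{d\delta}\Big)\sqrt T+\Gamma\sqrt{dT\log\frac Td}\,\right],
\end{equation}
where
\begin{align*}
\Gamma={}&4\sqrt{\mu+M}+2\sqrt2\sqrt{1+2\sigma_G^2\log C_3}+2^{7/4}\sqrt{\sigma_G}\,(\log T)^{1/4}\\
&+2\sqrt{2\sigma_G}\,\big(2\ell+2\sigma_G\sqrt{2\log T}\,\log C_3+2\log C_3\big)^{1/4}.
\end{align*}

\begin{corollary}[The bound of \cite{BXZ}]\label{cor:old}
With $\tau=\lceil C(d+\ell)\rceil$, the bound \eqref{old} holds with probability at least $1-3\delta$. This is true for the restricted estimator and every $\delta$, and for the unrestricted estimator and every $\delta\le1/T$.

For the unrestricted estimator and $\delta>1/T$, take $\tau=\lceil C(d+\ell+\log T)\rceil$. Then \eqref{old} holds with the same probability, even with its first term replaced by $C'(d+\ell)$, where $C'$ depends only on $C$ and $\kappa$.
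\end{corollary}
\begin{proof}
We have $\ell\le d\ell$ and $\Gamma\ge4\sqrt{\mu+M}+2\sqrt2\ge2\sqrt{\mu+M+1}+0.8$, so \eqref{new} implies \eqref{old}. The last claim is trivial if $T\le3d$, since $R_T\le T$. Otherwise the spare $0.8$ contributes at least $0.8\kappa\sqrt T$, which exceeds $C\log T$ up to an additive constant depending on $C$ and $\kappa$.
\end{proof}

Taking $\delta=1/T$ in \eqref{new} and using $R_T\le T$ on the failure event gives a bound in expectation.

\begin{corollary}[Expected regret]
With $\delta=1/T$ and $\tau=\lceil C(d+\log T)\rceil$, either estimator gives
$\E[R_T]=O\big(d\sqrt T\log T+\sqrt{(\mu+M)dT\log T}\big)$ as $T\to\infty$.
\end{corollary}

\section{Extension: Dependent Delays}
The counting in \eqref{count} holds for every delay sequence. Dependent delays therefore need no separate argument.

\begin{corollary}
Drop Assumption~\ref{a2}, allow the delays any joint law, and take $C=(3\nu/(\sigma_0\rho))^4$. Under the other hypotheses of Theorem~\ref{thm:main}, the bound \eqref{new} holds with $\mu+M+1$ replaced by $\frac1T\sum_{s\le T}D_s$, with probability at least $1-2\delta-\P(G_{\tau+1}>\tau/4)$.
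\end{corollary}
\begin{proof}
Condition on a delay sequence with $G_{\tau+1}\le\tau/4$. The proofs of parts 2 and 3 of Proposition~\ref{prop:events} apply to it. The proof of Theorem~\ref{thm:main} uses part 1 only to bound $\sum_sD_s$ at the very end.
\end{proof}

\section{Conclusion}
The delay term in the regret bound of DUCB depends only on the total delay. Working with that quantity removes the analysis of the missing-reward process and, with it, every tail-dependent term of order $\sqrt T$. We leave open whether the unrestricted estimator can be used with an exploration period independent of $T$ when $\delta$ is fixed. This question arises even without delays.

\appendix
\section{Auxiliary Results}
\begin{theorem}[McDiarmid \cite{McD}]
Let $f$ be a function of $n$ independent random variables that changes by at most $c>0$ when any one of them is changed. Then $\P\big(f>\E f+c\sqrt{n\ell/2}\big)\le e^{-\ell}$ for every $\ell>0$.
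\end{theorem}
\begin{theorem}[Ville \cite{Ville}]
If $(N_t)_{t\ge1}$ is a non-negative supermartingale with $N_1=1$, then $\P(\exists t:N_t\ge1/\delta)\le\delta$.
\end{theorem}

\section{Proofs of the Main Results}\label{app:proofs}
We first fix the constant. Let $\eta=D-\mu$. Since $\eta\ge-\mu$ and $\P(\eta\ge z)\le e^{-z/(2\sigma^2)}$ for $z\ge1$, we have $\E[\eta^2e^{|\eta|/(4\sigma^2)}]\le A$ for some finite $A=A(\mu,\sigma)\ge4\sigma^2$. Set
\begin{equation}\label{C}
C=\max\Big\{2A,\ 4(\mu+M),\ \Big(\frac{3\nu}{\sigma_0\rho}\Big)^4\Big\}.
\end{equation}
Because $\nu\ge4\rho$ and $d\sigma_0^2\le\tr\Sigma\le1$, this gives $\sqrt C\ge8/\sigma_0^2\ge d$ and $B\ge4$.

\begin{proof}[Proof of Proposition \ref{prop:events}]
By Assumption~\ref{a2}, each $D_s$ is stochastically dominated by $M+D$.

\medskip\noindent\textbf{Part 1.}
From $e^z\le1+z+z^2e^{|z|}/2$ and $\E\eta=0$ we get $\E e^{\eta/A}\le1+1/(2A)$. By independence and Markov's inequality,
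\[
\P\Big(\sum_{s\le T}D_s>(\mu+M+1)T\Big)\le e^{-T/A}\big(\E e^{\eta/A}\big)^T\le e^{-T/(2A)}\le\delta.
\]

\noindent\textbf{Part 2.}
We have $\E G_{\tau+1}\le\sum_{k\ge1}\P(M+D\ge k)\le\mu+M\le\tau/4$, so
\[
\E W_{\tau+1}=(\tau-\E G_{\tau+1})\Sigma\succeq\tfrac34\sigma_0^2\tau I.
\]
The matrix $W_{\tau+1}$ is the sum of the $\tau$ independent matrices $\I\{s+D_s\le\tau\}X_sX_s'$. They are positive semidefinite with Frobenius norm at most $1$. Thus $f=\|W_{\tau+1}-\E W_{\tau+1}\|_F$ satisfies $\E f^2\le\tau$, and changing one summand changes $f$ by at most $\sqrt2$. By McDiarmid's inequality, with probability at least $1-\delta$,
\[
f\le\sqrt\tau+\sqrt{\tau\ell}\le2\tau/\sqrt C\le\sigma_0^2\tau/4.
\]
The Frobenius norm dominates the operator norm, so $W_{\tau+1}\succeq BI$ on this event.

\medskip\noindent\textbf{Part 3.}
Condition on all contexts, all delays and the exploration actions. The sets $S_t$ are then fixed. Let $\FF_t=\sigma(y_s:s\in S_t)$. The actions $a_1,\dots,a_t$ are $\FF_t$-measurable, and $S_{t+1}\subseteq[t]$. So, given $\FF_t$, the noises $\epsilon_s$ with $s\in S_{t+1}\setminus S_t$ are independent and $\hat\sigma$-sub-Gaussian. It follows that $\exp(v'Z_t/\hat\sigma-\|v\|_{W_t}^2/2)$ is a supermartingale starting at $1$, for every $v\in\R^d$. So is its average over $v\sim\mathcal N(0,I)$, which equals
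\[
N_t=\det(I+W_t)^{-1/2}\exp\Big(\|Z_t\|^2_{(I+W_t)^{-1}}\big/(2\hat\sigma^2)\Big).
\]
Apply Ville's inequality, and note that $\det(I+W_t)\le(1+|S_t|/d)^d$ by the AM--GM inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each round costs at most $1$, so we may assume $T>\tau$. We work on the three events of Proposition~\ref{prop:events} and consider rounds $\tau<t\le T$, for which $V_t\succeq W_t\succeq BI$.

\medskip\noindent\textbf{Step 1: the confidence ellipsoid.}
We claim that, for every $u\in\R^d$,
\begin{equation}\label{key}
\|u\|\le2\rho\quad\text{and}\quad u'\nabla\Lambda_t(\theta^*+u)\ge0
\qquad\Longrightarrow\qquad\|u\|_{W_t}\le\alpha_t.
\end{equation}
Since $\|u\|\le1$, the mean value theorem gives $u'\nabla\Lambda_t(\theta^*+u)\le u'Z_t-\kappa\|u\|_{W_t}^2$. Hence
\[
2\|u\|_{W_t}^2\le2u'Z_t/\kappa\le\|u\|^2_{I+W_t}+\kappa^{-2}\|Z_t\|^2_{(I+W_t)^{-1}}.
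\]
By $\|u\|\le\nu/2$ and the third event,
\[
\|u\|_{W_t}^2\le\nu^2\big(\tfrac14+d\log(1+|S_t|/d)+2\ell\big)\le\alpha_t^2.
\]
The last step uses $t-G_t\ge|S_t|\ge\operatorname{rank}W_t=d$ and $\log\frac{1+2z}{1+z}\ge\log\frac32>\frac14$ for $z\ge1$. This proves \eqref{key}.

Now consider a round in which $\Lambda_t$ is maximized over all of $\R^d$. Either $t=\tau+1$, and then $d\log(1+2t/d)\le2\sqrt{d\tau}$ because $\log(1+z)\le\sqrt z$. Or $\tau\ge C\log T$, and then $d\log(1+2t/d)\le2d\log T\le2d\tau/C$. Both bounds, and also $2\ell$, are at most $2\tau/\sqrt C$. So, by \eqref{C},
\[
\alpha_t^2\le4\nu^2\tau/\sqrt C<B\rho^2.
\]
Every $u$ of norm $\rho$ has $\|u\|^2_{W_t}\ge B\rho^2$. By \eqref{key}, the outward derivative of $\Lambda_t$ is therefore negative on the sphere $\|\theta-\theta^*\|=\rho$. By concavity, $\hat\theta_t$ exists and lies within distance $\rho$ of $\theta^*$.

For the restricted estimator, this shows that $\theta^*\in\Theta$, a ball of diameter $2\rho$. So with either estimator, and in every round, $\Delta_t=\hat\theta_t-\theta^*$ has norm at most $2\rho\le1$. Since $\theta^*$ is feasible, first-order optimality gives $\Delta_t'\nabla\Lambda_t(\hat\theta_t)\ge0$. Thus \eqref{key} applies to $\Delta_t$. Adding the missing rounds as in \cite{BXZ},
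\begin{equation}\label{conf}
\|\Delta_t\|_{V_t}^2\le\|\Delta_t\|_{W_t}^2+G_t\|\Delta_t\|^2\le\alpha_t^2+G_t\le\beta_t^2.
\end{equation}

\noindent\textbf{Step 2: the widths.}
We have $X_t'V_{t+1}^{-1}X_t=1-\det V_t/\det V_{t+1}$ and $V_t^{-1}\succeq V_{t+1}^{-1}$. Therefore
\[
w_t^2=X_t'V_{t+1}^{-1}X_t+X_t'(V_t^{-1}-V_{t+1}^{-1})X_t
\le\log\frac{\det V_{t+1}}{\det V_t}+\tr V_t^{-1}-\tr V_{t+1}^{-1}.
\]
The right side telescopes. Using $\det V_{T+1}\le(T/d)^d$, $V_{\tau+1}\succeq BI$ and $B\ge4$,
\begin{equation}\label{pot}
\sum_{t=\tau+1}^Tw_t^2\le d\log\frac{T}{dB}+\frac dB\le d\log\frac{T}{3d}.
\end{equation}

\noindent\textbf{Step 3: summation.}
By \eqref{conf} and the choice of $a_t$, every action $a$ satisfies
\[
x_{t,a}'\theta^*\le x_{t,a}'\hat\theta_t+\beta_t\|x_{t,a}\|_{V_t^{-1}}
\le X_t'\hat\theta_t+\beta_tw_t\le X_t'\theta^*+2\beta_tw_t.
\]
Since $0\le\dot g\le L_g$, we get $R_T\le\tau+2L_g\sum_{t>\tau}(\alpha_t+\sqrt{G_t})w_t$. By Cauchy--Schwarz, \eqref{pot} and AM--GM,
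\[
\sum_{t=\tau+1}^T\alpha_tw_t\le\nu\sqrt T\sqrt{\Big(d\log\frac{3T}d+2\ell\Big)\,d\log\frac T{3d}}
\le\nu\sqrt T\Big(d\log\frac Td+\ell\Big).
\]
By \eqref{count}, \eqref{pot} and the first event, $\sum_{t>\tau}\sqrt{G_t}\,w_t\le\sqrt{(\mu+M+1)\,dT\log(T/d)}$. Together these give \eqref{new}.
\end{proof}

\section{Further Discussion of the Radius}
This appendix is not used in the proof above. It shows that \cite[Theorem 1]{BXZ} cannot hold as printed, whatever constant is chosen for $\tau$.

\begin{proposition}\label{prop:false}
There are Bernoulli instances, one for each $T$, with $d=1$, $K=2$, no delays, and parameters $M,\mu,\sigma,q,\sigma_0,\hat\sigma,\kappa,L_g$ independent of $T$, that have the following property. Fix any $C>0$. Run DUCB with the unrestricted estimator, $\delta=1/T$, $\tau=\lceil C(1+\log T)\rceil$ and the original radius $\alpha_t/\sqrt2$. Then, for all large $T$,
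\[
\P\big(R_T\ge T^{7/12}/50\big)\ge T^{-0.96}>5\delta,
\]
whereas the right side of \eqref{old} is $O(\sqrt T\log T)$. (If all informative rewards are $0$, the likelihood equation has no root, and here we read the estimate as $-\infty$.)
\end{proposition}

\begin{proof}
Take $x_{t,1}=1$, $x_{t,2}=0$, $\theta^*=T^{-1/12}$ and $g(z)=1/(1+e^{-z/h})$. This is the Bernoulli exponential family with dispersion $h$ and $m(z)=h\log(1+e^{z/h})$. We have $1/\kappa=4h\cosh^2\frac{1+\theta^*}{2h}$, so by continuity we can choose $h\in[9,10]$ with $\kappa=1/40$. The assumptions hold with $\sigma_0^2=\hat\sigma=1/2$, $L_g=1/36$, $\mu=q=0$ and $M=\sigma=1$.

Up to round $T^{2/3}$, the radius is at most $2hb$, where
\[
b^2=\frac{\frac12\log(1+2T^{2/3})+\log T}{(4h\kappa)^2}\le1.03\,\big(\tfrac43+o(1)\big)\log T,
\]
because $\cosh^4(1/9)<1.03$.

Condition on the number $n$ of exploration rounds in which action $1$ is played. We have $n\ge1$ with probability at least $1/2$. For such $n$, let $k$ be the largest integer with $n-2k>b\sqrt n$, or $k=0$ if that integer is negative. In both cases $0\le n-2k\le b\sqrt n+2$.

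Suppose exactly $k$ of those $n$ rewards equal $1$. If $k\ge1$, then $\dot g\le1/(4h)$ gives
\[
\hat\theta_{\tau+1}=g^{-1}(k/n)\le-2h(n-2k)/n<-2hb/\sqrt n,
\]
and if $k=0$ the estimate is $-\infty$. Either way, action $1$ has a negative index, while action $2$ has index $0$. Playing action $2$ changes neither the estimate nor $V_t=n$. So action $2$ is played up to round $T^{2/3}$, and for large $T$,
\[
R_T\ge\kappa\theta^*\big(\lfloor T^{2/3}\rfloor-\tau\big)\ge T^{7/12}/50.
\]

It remains to bound the probability of exactly $k$ successes. Let $H$ be the binary entropy in bits. Then $\binom nk\ge2^{nH(k/n)}/(n+1)$ \cite[Theorem 11.1.3]{CT}, and for $|z|\le 1$,
\[
1-H\Big(\frac{1-z}2\Big)=\frac1{\log2}\sum_{j\ge1}\frac{z^{2j}}{2j(2j-1)}\le z^2.
\]
Each reward value has probability at least $(1-\theta^*)/2$. The probability in question is therefore at least
\[
\frac{(1-\theta^*)^n}{n+1}\,2^{-(n-2k)^2/n}\ge\frac{(1-\theta^*)^\tau}{\tau+1}\,2^{-(b+2)^2}\ge T^{-0.952-o(1)},
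\]
uniformly in $n$, since $\tau=O(\log T)$ and $1.03\cdot\frac43\log2<0.952$.
\end{proof}

\end{document}
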